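# How Many Extra Items Buy an FPTAS for Knapsack Cover Subject to a Matroid Constraint?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Knapsack Cover subject to a matroid constraint: find a cheapest independent set whose total size meets a demand. For matroids given by an independence oracle, this problem has approximation schemes but no FPTAS. We ask how far the matroid constraint must be relaxed to remove the obstacle, keeping the demand intact. We measure the violation of a set by its *nullity*, the number of items that must be deleted to make it independent.

For every fixed $\delta>0$ we give a deterministic FPTAS whose output has nullity $O_\delta(\epsilon^{-\delta})$. If the running time may be quasi-polynomial in $1/\epsilon$, the nullity drops to $\mathrm{polylog}(1/\epsilon)$. Conversely, every quasi-polynomial scheme in the oracle model needs nullity $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

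**Keywords and phrases** Approximation Schemes, Matroid Constraints, Knapsack Cover, Resource Augmentation, Absorption

## 1 Introduction

An instance of Knapsack Cover subject to a Matroid constraint (KCM) consists of a universe $U$ of $n$ items, nonnegative costs $c(e)$ and sizes $s(e)$, a demand $D$, and a matroid $\mathcal M$ on $U$ with rank function $r$. We seek a cheapest independent set $S$ with $s(S)\ge D$, and write OPT for its cost. Throughout, the instance is feasible and $\mathcal M$ is given by an independence oracle.

Chakaravarthy, Choudhury, Natarajan and Roy [2] introduced KCM, gave a PTAS, and asked for an FPTAS. Doron-Arad, Kulik and Shachnai [3] proved that there is none.

Consider, however, a buyer who must meet the demand, and for whom the matroid records procurement rules. The buyer may be able to have a few purchases exempted from these rules. A set $S$ needs exactly $\nu(S)=|S|-r(S)$ exemptions; this number is its *nullity*. How many exemptions make the problem easy?

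Call $S$ an *$\epsilon$-cover* if $s(S)\ge D$ and $c(S)\le(1+\epsilon)\mathrm{OPT}$. Nullity $O(1/\epsilon)$ is easy to reach. One chooses the items costing more than $\epsilon\,\mathrm{OPT}$ by dynamic programming, ignoring the matroid, and the others by the LP rounding of [2]. Our main result is that far fewer exemptions suffice. We write $|I|$ for the input length and take $0<\epsilon<1/4$.

▶ **Theorem 1.** *An $\epsilon$-cover can be found deterministically*

*(a) with nullity $O_\delta(\epsilon^{-\delta})$, in time $(1/\epsilon)^{O_\delta(1)}|I|^{O(1)}$, for every fixed $\delta>0$;*

*(b) with nullity $\mathrm{polylog}(1/\epsilon)$, in time $2^{O(\log^3(1/\epsilon))}|I|^{O(1)}$.*

The nullity depends neither on $n$ nor on the rank. It cannot be made constant.

▶ **Theorem 2.** *Let $Z\ge1/\epsilon$. Consider instances with at most $1/\epsilon$ items, whose costs and sizes are integers at most $1/\epsilon$. Suppose that on every such instance a randomized algorithm makes at most $Z$ oracle queries and, with probability at least $1/2$, returns an $\epsilon$-cover of nullity at most $h$. Then, for an absolute constant $\alpha>0$,*
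$$h\ge\left\lfloor\frac{\alpha\log(1/\epsilon)}{\log\log Z}\right\rfloor .$$

Thus nullity zero requires $2^{(1/\epsilon)^{\Omega(1)}}$ queries, and for quasi-polynomial schemes the right nullity is $(\log(1/\epsilon))^{\Theta(1)}$. For fully polynomial schemes a gap remains between Theorems 1(a) and 2.

## 2 Our Contribution & Techniques

After the costs are rounded to integer *labels*, the task is to hit a target label exactly without losing any size. A basic solution of the natural LP has few fractional variables, but rounding them misses the target, and repairing the error can take polynomially many changes. We use two ideas.

- **Absorption.** Suppose an LP solution offers many short, well spread ways of changing the label by each of a few generators. We reserve some of these changes before rounding and use them afterwards to cancel the error. We arrange for the error to have mean zero, so that cancelling it loses no size on average.
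- **Freezing.** If some generator cannot be realized in this way, we look at the items whose own labels cannot be realized either. All LP solutions nearly agree on these items, so we can hand them to a dynamic program. Each such round contributes a new additively independent number. Hence there are only $O(\log(1/\epsilon))$ rounds in case (b), and constantly many in case (a).

## 3 Other Results

Theorem 1 follows from a statement about exact labels.

▶ **Theorem 3.** *Let $N\ge2$. Give each item a label $\lambda(e)\in\{0,\dots,N\}$, a rational size $s(e)$ of either sign, and a rational side cost $u(e)\in[0,1]$. Given $C\le N$, $D$ and $\beta$, suppose some independent set $S^*$ has $\lambda(S^*)=C$, $s(S^*)\ge D$ and $u(S^*)\le\beta$. Then we can deterministically find $S$ with*
$$\lambda(S)=C,\qquad s(S)\ge D,\qquad u(S)\le\beta+h,\qquad \nu(S)\le h,$$
*where either*

*(a) $h=O_\delta(N^\delta)$ and the time is $N^{O_\delta(1)}|I|^{O(1)}$, for any fixed $\delta>0$; or*

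*(b) $h=\mathrm{polylog}\,N$ and the time is $2^{O(\log^3N)}|I|^{O(1)}$.*

This also applies to bases of exact weight, which cannot be found in pseudo-polynomial time in the oracle model [3].

▶ **Corollary 4.** *Let the items have rational costs and integer weights $|w(e)|\le\Delta$. Suppose some base has weight exactly $t$ and cost at most $\gamma$. Then we can find a set of $r(U)$ items, of weight exactly $t$ and cost at most $\gamma$, that becomes a base after at most $h$ exchanges. We may take $h=O_\delta((n\Delta)^\delta)$ in pseudo-polynomial time for fixed $\delta>0$, or $h=\mathrm{polylog}(n\Delta)$ in time $2^{\mathrm{polylog}(n\Delta)}|I|^{O(1)}$.*

**Proof.** Apply Theorem 3 with $s=-c$, $u=0$ and $\lambda(e)=(w(e)+\Delta)+(2n\Delta+1)$. The label of a set then determines its cardinality and its weight. ◀

## 4 Related Work

The PTAS of [2] takes time $n^{O(1/\epsilon)}$. Doron-Arad, Shachnai and Shmerler [4] recently improved this to $(1/\epsilon)^{O(1/\epsilon)}n^{O(1)}$, extending a method of Hassin and Levin [8]. Our lower bound takes a direct sum of the paving matroids of [3].

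For represented linear matroids, a base of exact weight can be found in randomized pseudo-polynomial time [1]. For general matroids, Eisenbrand, Rohwedder and Węgrzycki [5] give an algorithm with time $\Delta^{O(\Delta)}n^{O(1)}$. It rests on a proximity bound that is polynomial in $\Delta$. Bases with labels in a finite group are studied in [11, 12].

Linhares, Olver, Swamy and Zenklusen [10] relax matroid constraints multiplicatively, by allowing a union of several independent sets. We know of no earlier work that trades nullity against the dependence on $\epsilon$.

We borrow several tools. Lemma 9 uses the chain argument of [2, 9]. Reserving a structure that later corrects an error is the absorption method of Rödl, Ruciński and Szemerédi [13]. The use of additive combinatorics in subset sum algorithms goes back at least to Galil and Margalit [6].

### 4.1 Organization

Section 5 fixes notation. Section 6 develops the additive tools, and Section 7 the rounding. Section 8 proves Theorems 3 and 1, and Section 9 proves Theorem 2. Section 10 lists open problems.

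## 5 Preliminaries

**Sets:** We write $\chi(A)$ for a characteristic vector, and extend functions on items linearly to sets and vectors. A *signed sum* of $j$ numbers is their sum with arbitrary signs; repetitions and the empty sum are allowed. For $y\in[0,1]^U$ put $\mu_e(y)=\min(y_e,1-y_e)$. This function is concave.

**Matroids:** For an integer $\eta\ge0$ let
$$P_\eta=\{x\in[0,1]^U:\ x(A)\le r(A)+\eta\ \text{ for all }A\subseteq U\}.$$
If $x\in P_\eta$ and $\|x-y\|_1\le j$ with $y\in[0,1]^U$, then $y\in P_{\eta+j}$. If $\chi(S)\in P_\eta$, then $\nu(S)\le\eta$.

**Linear programs:** When a family of vectors is given by the source-sink paths of a dynamic program, distributions on it correspond to unit flows, and marginals are linear in the flow. Our LPs consist of such flows, explicit constraints and $P_\eta$. The ellipsoid method solves them in polynomial time and, by lexicographic optimization, finds optimal vertices of their projections [7].

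**Progressions:** We use the discrete John theorem of Tao and Vu [14, Theorem 1.6] in the following form. For each $d$ there is a constant $\gamma_d\ge1$ such that, for every symmetric convex body $\mathcal K$ and lattice $\Lambda$ in $\mathbb R^d$, there are at most $d$ vectors $b_i\in\Lambda$ and integers $N_i\ge0$ with
$$\mathcal K\cap\Lambda\ \subseteq\ \Big\{\sum_i n_ib_i:\ n_i\in\mathbb Z,\ |n_i|\le N_i\Big\}\ \subseteq\ \gamma_d\mathcal K .$$

Sections 6 to 8 use the notation of Theorem 3. Let $g=O(\log N)$ be the least positive integer with $2^g>gN+1$.

## 6 Frames and Flexible Labels

An *$(m,B,\ell)$-frame* for $E\subseteq U$ consists of *generators* $z=(z_1,\dots,z_m)$ and coordinates $a:E\to\{-B,\dots,B\}^m$ such that:

- each $z_i$ is a signed sum of at most $\ell$ labels of items of $E$;
- $\lambda(e)=a(e)\cdot z$ for all $e\in E$, and $a(e)=0$ whenever $\lambda(e)=0$.

We set $a=0$ outside $E$, and pad with zero generators when needed.

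▶ **Lemma 5.** *(i) In any list of $g$ labels, one is a $\{0,\pm1\}$-combination of the others. Every $E$ has a $(g,1,1)$-frame.*

*(ii) Fix $0<\rho\le1$ and let $B=\lceil N^\rho\rceil$. There are $m=O_\rho(1)$ and $\ell=O_\rho(g^2B)$ such that every $E$ has an $(m,B,\ell)$-frame.*

*In both cases a frame can be found in time $N^{O(m)}n^{O(1)}$.*

**Proof.** (i) The $2^g$ sublists have at most $gN+1$ different sums. Two sums therefore coincide, and cancelling common terms gives the first statement. Now take a maximal list $w=(w_1,\dots,w_k)$ of labels of $E$ with distinct subset sums. Then $k<g$, and by maximality every label of $E$ is a $\{0,\pm1\}$-combination of the $w_i$.

(ii) Keep this list; we may assume $k\ge1$. Call $v\in\mathbb Z^k$ a *short relation* if $v\cdot w=0$ and $\|v\|_\infty\le B$. Let $V$ be the real span of the short relations, and $d$ its codimension. Choose $d$ unit vectors that are independent modulo $V$. Their combinations with coefficients in $\{0,\dots,B\}$ have distinct inner products with $w$. Hence $(B+1)^d\le dBN+1$, which forces $d=O_\rho(1)$.

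Let $\Lambda$ and $\mathcal K$ be the images of $\mathbb Z^k$ and $[-1,1]^k$ in $\mathbb R^k/V$. As $V$ is rational, $\Lambda$ is a lattice. The map $v\mapsto v\cdot w$ induces a linear map $\psi$ on the quotient, and every label of $E$ lies in $\psi(\mathcal K\cap\Lambda)$. Take the progression given by the discrete John theorem.

Each point of the progression is the image of an integer vector in $\gamma_d[-1,1]^k+V$. Subtracting an integer combination of a basis of $V$ made of short relations, we may give this vector sup-norm at most $\gamma_d+kB$. So $\psi$ maps the point to a signed sum of at most $\ell=O_\rho(g^2B)$ labels.

As generators take the numbers $B^j\psi(b_i)$ with $\psi(b_i)\ne0$, $j\ge0$ and $B^j\le N_i$. For these $i$ we have $N_i\le\ell N$, so there are $O_\rho(1)$ generators. Writing each $n_i$ in base $B$ gives the coordinates.

To find a frame, list the signed sums of at most $\ell$ labels by dynamic programming, and try all $m$-tuples and all coordinates. ◀

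A *move in $E$* is a vector $v\in\{0,\pm1\}^U$ supported in $E$. It *uses* the items in its support, their number is its *length*, and its label is $\lambda(v)$.

Let $Q\subseteq[0,1]^U$ be nonempty and convex. An integer $t$ is *$(K,q)$-flexible for $(Q,E)$* if there are a point $y\in Q$ and a random move in $E$ such that:

- the move always has label $t$ and length at most $q$;
- it uses each item $e$ with probability at most $\mu_e(y)/K$.

Such moves are the paths of a dynamic program over (item, length, label). So flexibility is tested by an LP, which also yields $y$ and a distribution with polynomial support.

▶ **Lemma 6.** *If $K\ge J^2q$, then a signed sum of at most $J$ numbers that are $(K,q)$-flexible is $(K/(2J),Jq)$-flexible.*

**Proof.** The zero move handles the empty sum. Otherwise, draw the corresponding moves independently and give them the required signs. Two of them share an item with probability at most $q/K$, so all are disjoint with probability at least $1/2$. Condition on this event and add the moves. Let $\bar y$ be the average of the witness points $y^i$. The sum uses $e$ with probability at most $2\sum_i\mu_e(y^i)/K\le2J\mu_e(\bar y)/K$. ◀

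▶ **Lemma 7.** *Let $K\ge1$, and let $W$ be the set of items of $E$ whose labels are not $(K,g)$-flexible for $(Q,E)$. Then $\sum_{e\in W}\mu_e(y)<2g^2K$ for all $y\in Q$.*

**Proof.** Suppose the sum is $\mu_W\ge2g^2K$. Draw $e_1,\dots,e_g\in W$ independently, choosing $e$ with probability $\mu_e(y)/\mu_W$. They are distinct with probability at least $1/2$.

Let $\mathcal E$ be the event that they are distinct and $\lambda(e_1)$ is a $\{0,\pm1\}$-combination of the other $g-1$ labels. By Lemma 5(i) and symmetry, $\Pr[\mathcal E]\ge1/(2g)$. Fix $e\in W$ with $\Pr[\mathcal E\mid e_1=e]\ge1/(2g)$.

Conditioned on $e_1=e$ and $\mathcal E$, the combination is a move of label $\lambda(e)$ and length less than $g$. It uses an item $f$ with probability at most $2g\cdot g\,\mu_f(y)/\mu_W\le\mu_f(y)/K$. This contradicts $e\in W$. ◀

▶ **Corollary 8.** *In Lemma 7, suppose $\chi(S^*)\in Q$, and take any $y\in Q$. Then $\{e\in W:y_e\ge1/2\}$ and $S^*\cap W$ differ in at most $8g^2K$ items.*

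**Proof.** The midpoint of $y$ and $\chi(S^*)$ lies in $Q$, and it has $\mu_e\ge1/4$ at every item where the two sets differ. ◀

**Parameters.** For Theorem 3(a), use the frames of Lemma 5(ii) with $\rho=\min(\delta,1)/90$, and put $L=\lfloor N^{\rho/m}\rfloor$. For Theorem 3(b), use those of Lemma 5(i) and put $L=1$. In both cases let $T$ be the least positive integer with
$$(L+1)^T>2TL\ell N+1,\tag{1}$$
and set
$$J=TL\ell,\qquad p=\max\{32,\ m,\ B,\ L^m,\ Jg\},\qquad H=p^{29},\qquad h=p^{30}.$$
In case (a), $T=O_\delta(1)$ and $p=O_\delta(N^{3\rho})$. In case (b), $T=O(\log N)$ and $p=O(\log^2N)$. So $h$ is as claimed. We have not optimized the exponents.

## 7 Rounding by Absorption

Fix $E$, a frame $(z,a)$ for it, a vector $b\in\mathbb Z^m$, a set $O\subseteq U\setminus E$, and integers $k_1,\dots,k_m\in\{1,\dots,L\}$. The *color* of $e\in E$ is the image of $a(e)$ in the group $\prod_i\mathbb Z/k_i\mathbb Z$. This group has order $\kappa\le L^m\le p$.

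Call $X\subseteq U$ *admissible* if $X\setminus E=O$ and $a_i(X)\equiv b_i\pmod{k_i}$ for all $i$. Let $\Pi$ be the convex hull of the admissible sets; it is described by a dynamic program over the group. We first show that these congruences create few fractional variables.

▶ **Lemma 9.** *Intersect $\Pi\cap P_\eta$ with $t$ linear equations, and fix some coordinates to $0$ or $1$. Every vertex $x$ of the resulting polytope has at most $4\kappa^2+2t$ fractional coordinates.*

**Proof.** Let $\Phi$ be the set of fractional coordinates, and $f=|\Phi|$. Let $\mathcal F$ be the minimal face of $\Pi$ containing $x$. Its direction space lies in $\mathbb R^\Phi$. Call $e,e'\in\Phi$ *equivalent* if $\chi(\{e\})-\chi(\{e'\})$ is a direction of $\mathcal F$.

Let $X,X'$ be vertices of $\mathcal F$. Two admissible sets whose characteristic vectors add up to $\chi(X)+\chi(X')$ are also vertices of $\mathcal F$. This has two consequences.

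1. If $e\in X\setminus X'$ and $e'\in X'\setminus X$ have the same color, they can be swapped. So they are equivalent.
2. If $X\setminus X'$ contains $\kappa+1$ items of one color, any $\kappa$ of them can be moved from $X$ to $X'$. So all $\kappa+1$ are equivalent.

Fix a vertex $X_0$ of $\mathcal F$, and take pairwise inequivalent items of one color in $\Phi\setminus X_0$. For each item consider the nonempty family of vertices of $\mathcal F$ containing it. By the first consequence these families are nested, so one vertex contains all the items. By the second there are at most $\kappa$ of them.

The same argument, applied to the vertices that omit an item, works in $\Phi\cap X_0$. Hence there are at most $2\kappa^2$ equivalence classes, and $\dim\mathcal F\ge f-2\kappa^2$.

The function $r+\eta$ is submodular, so the tight constraints $x(A)=r(A)+\eta$ are spanned by a chain [9]. The first set of the chain and each successive difference have integral $x$-value, and so contain either no item of $\Phi$ or at least two. These constraints therefore have rank at most $f/2$ on $\mathbb R^\Phi$. As $x$ is a vertex, $f-2\kappa^2\le f/2+t$. ◀

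▶ **Lemma 10.** *Let $y\in P_\eta$ equal $\chi(O)$ outside $E$, and let its restriction to $E$ be a convex combination of sets $X\subseteq E$ with $a(X)=b$. Suppose that for each $i$ we are given a random move in $E$, of label $k_iz_i$ and length at most $p$, that uses each $e$ with probability at most $\mu_e(y)/p^{22}$. Then we can deterministically find $S$ with $S\setminus E=O$ and*
$$\lambda(S\cap E)=b\cdot z,\qquad s(S)\ge s(y),\qquad u(S)\le u(y)+p^{11},\qquad\nu(S)\le\eta+p^{11}.$$
*The time is polynomial in $p$ and the length of the given data.*

**Proof.** Write $\mu_e=\mu_e(y)$, and note that $a(y)=b$.

*Step 1: Preparing the moves.* Call a color class *heavy* if its total $\mu$ is at least $p^{11}$, and *light* otherwise. The light classes have total $\mu$ below $p^{12}$, so each random move avoids them with probability at least $1/2$. Condition on this event.

Let $\theta_i$ be a median of $s(v)$ for the $i$-th random move $v$. Conditioning on $s(v)\ge\theta_i$ gives the moves of *type* $(i,+)$. Conditioning on $s(v)\le\theta_i$ and negating gives the moves of type $(i,-)$. A move of type $(i,\pm)$ satisfies
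$$\lambda(v)=\pm k_iz_i,\qquad s(v)\ge\pm\theta_i.\tag{2}$$

Next we make these distributions uniform. Let $R$ be the least power of two exceeding $2p^9$ and all their support sizes. Give a move of probability $q$ exactly $\lfloor2Rq\rfloor$ copies, and keep $R$ copies per type. A uniform entry of any of the $2m$ lists now uses $e$ with probability at most $8\mu_e/p^{22}$.

*Step 2: Reserving moves.* Draw $p^8$ moves of each type, with all the at most $2p^9$ draws pairwise independent. For this, index the lists by the field of order $R$ and evaluate a random affine function at distinct points. There are only $R^2$ outcomes $\omega$.

For an item $e$ used by $v$, call $(1-v_e)/2$ its *ready value*. A move can be added to the characteristic vector of any set that takes its ready values. Put
$$\sigma(v)=\sum_{e:\,v_e\ne0}\Big(\frac{1-v_e}2-y_e\Big)a(e),\qquad\text{so that }\|\sigma(v)\|_\infty\le p^2 .$$
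Call $\omega$ *good* if the drawn moves are disjoint and the sum of their vectors $\sigma(v)$ is within $p^8/8$ of its mean in every coordinate.

Two draws meet with probability at most $4p^{-21}$, so disjointness fails with probability at most $8p^{-3}$. Each coordinate of the sum has variance at most $2p^{13}$. By Chebyshev's inequality, the second condition fails with probability at most $128p^{-2}$. So at least half of the outcomes are good. From now on $\omega$ is a uniformly random good outcome.

Let $A_\omega$ be the set of items used in $\omega$; it has at most $2p^{10}$ items. Let $\pi_e=\Pr[e\in A_\omega]$, and let $\pi'_e$ be the probability that $e$ is used and has ready value $1$. Then
$$\pi_e\le2\cdot2p^9\cdot8\mu_e/p^{22}\le\mu_e/p^{12}.$$
Define
$$\hat y_e=\frac{y_e-\pi'_e}{1-\pi_e},\qquad\text{so that }\ |\hat y_e-y_e|\le2\pi_e\le2\mu_e/p^{12}.$$
Let $y^\omega$ take the ready values on $A_\omega$ and equal $\hat y$ elsewhere. Then $y^\omega\in[0,1]^U$ and $\mathbb E\,y^\omega=y$. Since $\sum_e\pi_e\le2p^{10}$,
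$$\|y^\omega-y\|_1\le6p^{10}.\tag{3}$$
Moreover,
$$a(y^\omega)=a(\hat y)+\sum_{v\text{ drawn}}\sigma(v)+\sum_{e\in A_\omega}(y_e-\hat y_e)a(e),$$
and the last sum has sup-norm at most $1$. So all the vectors $a(y^\omega)$ lie within $p^8/8+1$ of one fixed vector. Their mean is $b$, and therefore
$$\|a(y^\omega)-b\|_\infty\le p^8/4+2.\tag{4}$$

*Step 3: The point $y^\omega$ lies in $\Pi$.* Outside the heavy classes $y^\omega=y$. On a heavy class $Y$ we have
$$\sum_{e\in Y}\mu_e(y^\omega)\ge p^{11}/2-p^{10}\ge\kappa .$$
The points $y^\omega+t\,\mu(y^\omega)$ with $|t|\le1$ stay in the unit cube. Hence, for every residue $j$, the restriction of $y^\omega$ to $Y$ lies on a segment between two points of the cube whose coordinate sums are integers congruent to $j$ modulo $\kappa$. It is therefore a convex combination of subsets of $Y$ with cardinalities congruent to $j$.

Draw $X$ from the decomposition of $y$. In each heavy class $Y$, replace $X\cap Y$ by a random subset with marginals $y^\omega$ and the same cardinality modulo $\kappa$. The result, together with $O$, is admissible and has mean $y^\omega$.

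*Step 4: Rounding and absorbing.* Define the affine function
$$\varphi(x)=s(x)-\sum_i\theta_i\,\frac{a_i(x)-b_i}{k_i}.$$
As $\varphi(y)=s(y)$, we can choose a good $\omega$ with $\varphi(y^\omega)\ge s(y)$. Find a vertex $x$ maximizing $\varphi$ subject to
$$x\in\Pi\cap P_{\eta+6p^{10}},\qquad a(x)=a(y^\omega),\qquad u(x)=u(y^\omega),\qquad x=y^\omega\text{ on }A_\omega .$$
The point $y^\omega$ is feasible, by (3) and Step 3. By Lemma 9, $x$ has at most $4\kappa^2+2(m+1)\le p^3$ fractional coordinates.

The point $x$ is a convex combination of admissible sets that agree with it on its integral coordinates. By dynamic programming, find such a set $X$ with $\varphi(X)\ge\varphi(x)\ge s(y)$. Put $\xi=a(X)-b$. Each $\xi_i$ is divisible by $k_i$, and (4) gives $|\xi_i|\le p^8/4+2+p^4\le p^8$.

The set $X$ takes the ready values of all the drawn moves, and these moves are disjoint. For each $i$, apply $|\xi_i|/k_i$ of them, of type $(i,-)$ if $\xi_i>0$ and of type $(i,+)$ if $\xi_i<0$. Call the result $S$. By (2),
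$$\lambda(S\cap E)=a(X)\cdot z-\xi\cdot z=b\cdot z,$$
$$s(S)\ge s(X)-\sum_i\theta_i\xi_i/k_i=\varphi(X)\ge s(y).$$
Finally, $\|\chi(S)-x\|_1\le p^3+2p^{10}$. Together with (3), this gives $\nu(S)\le\eta+9p^{10}$ and $u(S)\le u(y)+9p^{10}$. ◀

## 8 The Approximation Schemes

The algorithm maintains a set $E$ of *live* items and a set $F\subseteq U\setminus E$ that approximates $S^*\setminus E$. Given a frame for $E$, a guess $b$ for $a(S^*)$, and a set $O\subseteq U\setminus E$, it considers the polytope
$$Q:\qquad\begin{array}{l}y\in P_0,\qquad u(y)\le\beta,\\[2pt] y|_E\in\operatorname{conv}\{\chi(X):X\subseteq E,\ a(X)=b\},\\[2pt] \sum_{e\in E}s(e)y_e\ge D-s(O),\\[2pt] \sum_{e\notin E}|y_e-\chi(F)_e|\le H.\end{array}$$
We only use guesses with $0\le b\cdot z\le C$. A set $X$ in the second line then has at most $N$ items of nonzero label. So that line is described by a dynamic program with $O(n(2NB+1)^m)$ states.

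> **Search**$(E,F)$
>
> Compute a frame $(z,a)$ for $E$. For each $b\in\{-NB,\dots,NB\}^m$ with $0\le b\cdot z\le C$:
>
> 1. By dynamic programming, find $O\subseteq U\setminus E$ maximizing $s(O)$ subject to $\lambda(O)=C-b\cdot z$ and $|O\,\triangle\,F|\le H$. If there is no such set, or $Q$ is empty, go to the next $b$.
> 2. **Absorb.** Suppose that for every $i$ there is $k_i\in\{1,\dots,L\}$ such that $k_iz_i$ is $(p^{23},p)$-flexible for $(Q,E)$. Then round by Lemma 10, output the result, and halt.
> 3. **Freeze.** Otherwise, let $W$ be the set of items of $E$ whose labels are not $(p^{25},g)$-flexible for $(Q,E)$. Take any $y\in Q$ and call Search$(E\setminus W,\ F\cup\{e\in W:y_e\ge1/2\})$.

**Figure 1** Main Algorithm. The first call is Search$(U,\emptyset)$.

▶ **Lemma 11.** *Every branch of the recursion contains fewer than $T$ freezing steps.*

**Proof.** Suppose a branch contains $T$ of them, with data $(E_j,Q_j,W_j)$ for $j=1,\dots,T$. At step $j$ there is a generator $t_j$ such that none of $t_j,2t_j,\dots,Lt_j$ is $(p^{23},p)$-flexible for $(Q_j,E_j)$.

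The $(L+1)^T$ sums $\sum_jn_jt_j$ with $0\le n_j\le L$ lie in $[-JN,JN]$. By (1), two of them coincide. Let $j$ be the first index at which their coefficients differ. Then for some $1\le k\le L$, the number $kt_j$ is a combination of $t_{j+1},\dots,t_T$ with integer coefficients of absolute value at most $L$.

Each of these later generators is a signed sum of at most $\ell$ labels from $E_j\setminus W_j$. Thus $kt_j$ is a signed sum of at most $J$ numbers that are $(p^{25},g)$-flexible for $(Q_j,E_j)$. By Lemma 6 it is $(p^{23},p)$-flexible, a contradiction. ◀

**Proof (of Theorem 3).** We first check that any output is valid. In an absorbing step, let $\bar y\in Q$ be the average of the $m$ witness points. By concavity and $m\le p$, each of the $m$ random moves uses $e$ with probability at most $\mu_e(\bar y)/p^{22}$.

Let $y$ equal $\bar y$ on $E$ and $\chi(O)$ outside $E$. Then $\|y-\bar y\|_1\le2H$. So $y\in P_{2H}$ and $u(y)\le\beta+2H$, and the definition of $Q$ gives $s(y)\ge D$. Lemma 10 returns a set of label $b\cdot z+\lambda(O)=C$ and size at least $D$. Its nullity, and the excess of its side cost over $\beta$, are at most $2H+p^{11}\le h$.

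Next we show that there is an output. Follow the branch that always guesses $b=a(S^*\cap E)$. This guess is in range, because $S^*$ has at most $N$ items of nonzero label. We claim that after $j$ freezing steps on this branch,
$$|(S^*\setminus E)\,\triangle\,F|\le jp^{28}\le H.$$
This holds initially. Whenever it holds, $S^*\setminus E$ is a candidate for $O$. Hence $O$ exists, $s(O)\ge s(S^*\setminus E)$, and $\chi(S^*)\in Q$. By Corollary 8, a freezing step adds at most $8g^2p^{25}\le p^{28}$ disagreements, which proves the claim.

So this branch is never abandoned. By Lemma 11 it ends in an absorbing step, unless the algorithm has already halted with an output.

The recursion examines $(2NB+1)^{O(mT)}$ guesses, each in time $N^{O(m)}|I|^{O(1)}$. This bound holds whether or not $S^*$ exists. We have $mT=O_\delta(1)$ in case (a), and $mT=O(\log^2N)$ in case (b). ◀

**Proof (of Theorem 1).** The greedy algorithm on the zero-cost items settles the case $\mathrm{OPT}=0$. Otherwise, fix an optimum $S^*$ and guess $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among the numbers $2^jc(e)$ with $0\le j\le\lceil\log_2n\rceil$. Delete the items costing more than $\Gamma$.

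Call $e$ *large* if $c(e)>\epsilon^2\Gamma$. The set $S^*$ has at most $\epsilon^{-2}$ large items. Put
$$\lambda(e)=\Big\lceil\frac{c(e)}{\epsilon^3\Gamma}\Big\rceil,\ \ u(e)=0\ \text{ if $e$ is large};\qquad\lambda(e)=0,\ \ u(e)=\frac{c(e)}{\epsilon^2\Gamma}\ \text{ otherwise}.$$
Let $N=\lceil2\epsilon^{-3}\rceil$. Guess $C=\lambda(S^*)\le N$ and $\beta=\lceil u(S^*)\rceil\le\lceil\epsilon^{-2}\rceil$. Theorem 3 gives a set with $s(S)\ge D$, $\nu(S)\le h$ and
$$c(S)\le\epsilon^3\Gamma C+\epsilon^2\Gamma(\beta+h)\le\mathrm{OPT}+\epsilon\Gamma+\epsilon^2\Gamma(1+h).$$

In case (a) we may assume $\delta\le1/2$, and we apply Theorem 3 with $\delta/3$. In both cases $1+h\le1/\epsilon$ once $\epsilon$ is below a constant, which we may also assume. Then $c(S)\le(1+4\epsilon)\mathrm{OPT}$.

Every set produced under any guess meets the demand and has nullity at most $h$. Return the cheapest one, and rescale $\epsilon$. ◀

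## 9 Extra Items Are Necessary

**Proof (of Theorem 2).** Put
$$k=\lceil2\log_2Z\rceil+14,\qquad G=4k^2,\qquad t=\Big\lfloor\frac{\log(1/\epsilon)}{2\log G}\Big\rfloor .$$
As $\log G=O(\log\log Z)$, it suffices to show $h\ge t$. Assume $t\ge1$.

The $k$-subsets of $\{1,\dots,2k\}$ have at most $2k^2$ different sums. So for some $\tau$, the family $\mathcal A$ of $k$-subsets with sum $\tau$ has at least $\binom{2k}k/(2k^2)\ge2^k$ members. No two members differ by a single exchange. Hence, for $A\in\mathcal A$, the sets of at most $k$ elements that are not in $\mathcal A\setminus\{A\}$ form a sparse paving matroid $\mathcal M_A$, as in [3].

Choose $A_0,\dots,A_{t-1}\in\mathcal A$ uniformly and independently, and let $\mathcal M$ be the direct sum of the matroids $\mathcal M_{A_j}$. Give item $i$ of block $j$ cost and size $G^{2j}(1+iG)$, and set
$$D=\sum_{j<t}G^{2j}(k+\tau G)<G^{2t}\le1/\epsilon .$$
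The number of items, the costs and the sizes are all at most $1/\epsilon$.

The union of the sets $A_j$ shows that $\mathrm{OPT}=D$. As $\epsilon D<1$, an $\epsilon$-cover has size exactly $D$. Summing sizes causes no carries in base $G$, so an $\epsilon$-cover meets every block in a member of $\mathcal A$. Its nullity is the number of blocks $j$ in which this member differs from $A_j$.

Fix the algorithm's random bits. Run it for at most $Z$ queries, answering as if all members of $\mathcal A$ were dependent in every block. Its queries and output name at most $Z+1$ members of $\mathcal A$ per block. The probability that some $A_j$ is named in its own block is at most $t(Z+1)/2^k<1/2$.

If no $A_j$ is named, the run on $\mathcal M$ is identical, and its output is either not an $\epsilon$-cover or has nullity $t$. Averaging over the random bits, an algorithm with $h<t$ succeeds with probability below $1/2$ on some instance. ◀

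## 10 Discussion & Open Problems

KCM needs exponentially many queries, in a power of $1/\epsilon$, when the matroid constraint is strict. We showed that polylogarithmically many exemptions reduce the time to quasi-polynomial, and that $O_\delta(\epsilon^{-\delta})$ exemptions give an FPTAS.

We have not obtained polylogarithmic nullity in fully polynomial time, and this is the main open question. The bottleneck is the enumeration of $b$, which in case (b) has logarithmically many coordinates in each of logarithmically many rounds.

Our analysis gives nullity $O(\log^{60}(1/\epsilon))$ in case (b), far above the lower bound. Is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ the truth?

For two matroids, an efficient PTAS without violation is ruled out unless $\mathrm{W}[1]=\mathrm{FPT}$ [4]. Our proof does not extend to this case, because two chains of tight constraints can use up all the dimensions counted in Lemma 9. Do a few exemptions suffice there as well?
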